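\documentclass{article}
\usepackage[top=1in, bottom=1in, left=1.25in, right=1.25in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{question}[theorem]{Question}
\newcommand{\ZB}{Z_{\mathrm{B}}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Graph Covers and the Bethe Partition Function\\ of Directed Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ruozzi proved that the partition function of a $k$-cover of a log-supermodular graphical model is at most the $k$th power of that of the base model, and hence that the Bethe approximation is a lower bound. We ask when the same is true of the probability of evidence in a directed model. We prove both statements for negative evidence whenever every conditional \emph{cumulative} distribution function is log-supermodular, and we show that no other conditional probability table can be added to this class. The class contains noisy-OR networks of any depth, whose factors are not log-supermodular, and the results extend to cascades on graphs with directed cycles. In particular, the probability that percolation on a $k$-cover separates two fibers is at most the $k$th power of the corresponding probability on the base graph, and the Bethe approximation is a lower bound on two-terminal unreliability. The underlying inequality strengthens the Benjamini--Schramm comparison for covering maps and improves the Liggett--Steif bounds for the contact process on $\mathbb{Z}^d$ by a factor of $d$.
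\end{abstract}

\section{Introduction}

The Bethe approximation is the estimate of the partition function that underlies belief propagation (BP) \cite{yfw}. It can err in either direction, and only for special families of models is the direction known. These include permanents \cite{gurvits}, certain models built from real stable polynomials \cite{sv}, binary models with log-supermodular factors \cite{ruozzi}, and ferromagnetic Potts models \cite{ruozzi2}. For log-supermodular factors, Ruozzi \cite{ruozzi} proved that every $k$-cover $H$ of the model $G$ satisfies $Z(H)\leq Z(G)^k$. By a theorem of Vontobel \cite{vontobel}, the Bethe approximation is then a lower bound.

In a directed model, the quantity of interest is the probability of the evidence. Ruozzi's theorem applies if the conditional probabilities happen to be log-supermodular, but this excludes even the noisy-OR. For a noisy-OR network with several layers, the probability that all observed variables are off is a two-terminal unreliability, which is \#P-hard to compute \cite{provan}. Lower bounds for such probabilities have been obtained from mean field theory \cite{jj} and from forward message passing \cite{kn}. The cover inequality also has a concrete meaning here. Take $k$ copies of a network whose links fail independently, and cross-wire the $k$ copies of each link in any way. Can this make it more likely that all $k$ outputs are cut off from all $k$ inputs? To our knowledge, this question has not been considered before.

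We show that it cannot. More generally, the cover inequality for negative evidence holds whenever the conditional cumulative distribution functions are log-supermodular, even on graphs with directed cycles. The main step, in Section \ref{sec:sort}, compares a cascade on a cover with $k$ independent cascades on the base graph that start from nested seed sets. In Section \ref{sec:bethe} we deduce the Bethe lower bound and show that, for acyclic networks, it is at least as good as the two bounds just mentioned. Section \ref{sec:conv} shows that our condition cannot be relaxed. Section \ref{sec:perc} gives consequences for percolation and the contact process.

Besides \cite{ruozzi}, the closest earlier result is the comparison of percolation on a graph and on its quotients by Benjamini and Schramm \cite{bs}, developed further in \cite{ms, mpr}. Their argument lifts one exploration of the base graph, and it yields the first factor in our product bound (Corollary \ref{cor:perc}). We obtain all of the factors by combining such an exploration with Ruozzi's variant of the ``four functions'' theorem. The log-supermodularity that the variant requires is absent from the factors of the model. It is supplied by a correlation inequality of the kind found by van den Berg and Kahn \cite{bk}.

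\section{Directed Graphical Models}

Our graphs may have parallel edges but have no loops, and they are finite unless we say otherwise. A \emph{network} is a directed graph $G=(V,E)$ with a \emph{table} $q_v:\{0,1\}^{E_v}\rightarrow[0,1]$ for each $v\in V$, where $E_v$ is the set of edges entering $v$. For $x\in\{0,1\}^V$, we write $q_v(x)$ for the value of the table when every edge carries the value of its tail. A vertex is \emph{on} if its value is one and \emph{off} otherwise. Define
\[\psi_v(x)=\begin{cases} q_v(x) & \text{if } x_v=0,\\ 1-q_v(x) & \text{if } x_v=1.\end{cases}\]
If $G$ is acyclic, then $\prod_v\psi_v$ is the law of a Bayesian network in which $q_v$ is the probability that $v$ is off given its parents.

\begin{definition}
A function $f:\{0,1\}^n\rightarrow\mathbb{R}_{\geq0}$ is \textbf{log-supermodular} if $f(a)f(b)\leq f(a\wedge b)f(a\vee b)$ for all $a,b$, where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. A table is \textbf{OR-like} if it is nonincreasing and log-supermodular. A network is OR-like if all of its tables are.
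\end{definition}

The conditional cumulative distribution function $(s,a)\mapsto\Pr(X_v\leq s\mid a)$ equals $q_v(a)$ for $s=0$ and one for $s=1$. It is therefore log-supermodular exactly when $q_v$ is OR-like. The OR-like tables with $q_v(0)=1$ are those of the decreasing cascade model of Kempe, Kleinberg, and Tardos \cite{kkt2}. Examples include $e^{-s}$ for any nonnegative, nondecreasing, submodular $s$, and the \emph{noisy-OR} tables
\[q_v(a)=\rho_0\prod_{e\in E_v}\rho_e^{a_e},\qquad \rho_0,\rho_e\in[0,1],\]
where $0^0=1$.

The factor $\psi_v$ of an OR-like table need not be log-supermodular, even after some variables are flipped. For a noisy-OR with two inputs, $\rho_0=1$, and $0<\rho_e<1$, the support of $\psi_v$ consists of seven points of $\{0,1\}^3$. No such set is closed under $\wedge$ and $\vee$, since each point of the cube is the meet or the join of two others.

Nonincreasing tables define a random vector on any directed graph. Let $(U_v)_{v\in V}$ be independent thresholds, uniform on $(0,1)$. The \emph{cascade} starts from a vector $x$, whose nonzero coordinates are called \emph{seeds}. In each round it switches on every $v$ for which $U_v$ exceeds the value of $q_v$ at the current state. Its final state $X^x$ is the least $w\geq x$ such that
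\begin{equation}
U_v\leq q_v(w)\quad\text{whenever } w_v=0.\label{eqn:closed}
\end{equation}
The vector $X^x$ is nondecreasing in $x$ and in the thresholds, and it is nonincreasing in the tables. When $G$ is acyclic, $X^0$ is the Bayesian network above. For $x,y\in\{0,1\}^V$, let
\[F_G(x,y)=\Pr(X^x\leq y).\]
Given a set $T\subseteq V$ of observed vertices, we write $P(G)$ for the probability of the \emph{negative evidence} that, with no seeds, every vertex of $T$ is off.

\subsection{Graph Covers}

\begin{definition}
A directed graph $H$ \textbf{covers} $G$ if there is a surjective homomorphism $h:H\rightarrow G$ that maps the edges entering each vertex $w$ bijectively to those entering $h(w)$, and likewise for the edges leaving $w$. The preimages of a vertex or an edge are its \textbf{copies}. If every vertex has $k$ copies, then $H$ is a \textbf{$k$-cover}.
\end{definition}

Thus the copies of an edge from $u$ to $v$ match the copies of $u$ perfectly with the copies of $v$. Covers of undirected graphs are defined in the same way. In a \emph{random $k$-cover}, these matchings are uniform and independent. Each copy of $v$ receives the table $q_v$ and its own independent threshold, and $P(H)$ refers to the observed set $h^{-1}(T)$.

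For $x\in\{0,1\}^{V(H)}$ and $i\geq1$, let $z^i(x)\in\{0,1\}^V$ be the indicator of the vertices that have at least $i$ copies on in $x$. Then $z^1(x)\geq z^2(x)\geq\cdots$ are the vectors obtained by sorting each fiber $h^{-1}(v)$, as in \cite{ruozzi}.

\subsection{Bethe Approximations}

Consider a factor graph $G$ with finite alphabets, nonnegative potentials $\phi_i$ and $\psi_\alpha$, and partition function $Z(G)=\sum_x\prod_i\phi_i(x_i)\prod_\alpha\psi_\alpha(x_\alpha)$. A family $\tau$ of distributions $\tau_i,\tau_\alpha$ is \emph{locally consistent} if $\tau_i$ is the corresponding marginal of $\tau_\alpha$ whenever $i\in\alpha$. For such a family, let
\[\log\ZB(G,\tau)=\sum_i\E_{\tau_i}\log\frac{\phi_i}{\tau_i}+\sum_\alpha\E_{\tau_\alpha}\log\frac{\psi_\alpha\prod_{i\in\alpha}\tau_i}{\tau_\alpha}.\]
The Bethe partition function $\ZB(G)$ is the maximum of $\ZB(G,\tau)$. It is at least the estimate given by any fixed point of BP, and it equals $Z(G)$ on trees \cite{yfw}.

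\begin{theorem}[Vontobel \cite{vontobel}]
If $H_k$ is a random $k$-cover of the factor graph $G$, then
\[\ZB(G)=\limsup_{k\rightarrow\infty}\big(\E Z(H_k)\big)^{1/k}.\]\label{thm:von}
\end{theorem}

When discussing the Bethe approximation of a network, we assume that it has no parallel edges; merging them keeps a table OR-like. Its factor graph has the factors $\psi_v$, together with $\phi_v(x_v)=1-x_v$ for $v\in T$ and $\phi_v=1$ otherwise. Covers of this factor graph correspond to covers of the network, and random covers correspond to random covers. If the network is acyclic, then $Z(G)=P(G)$. In general, $Z(G)$ is the expected number of vectors $w$ that vanish on $T$ and satisfy $w_v=\mathbf{1}\{U_v>q_v(w)\}$ for all $v$. Since $X^0$ solves these equations, $P(G)\leq Z(G)$.

\begin{question}
For which tables do we always have $P(H)\leq P(G)^k$ for $k$-covers $H$, and $\ZB(G)\leq P(G)$?\label{q:main}
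\end{question}

\section{The ``Four Functions'' Theorem and Cascades}

We use two known inequalities. In the second, $z^i(x^1,\ldots,x^k)$ is the indicator of the coordinates at which at least $i$ of the vectors $x^1,\ldots,x^k$ equal one.

\begin{theorem}[Ahlswede and Daykin \cite{ad}]
If $f_1,\ldots,f_4:\{0,1\}^n\rightarrow\mathbb{R}_{\geq0}$ satisfy $f_1(a)f_2(b)\leq f_3(a\wedge b)f_4(a\vee b)$ for all $a,b$, then $(\sum f_1)(\sum f_2)\leq(\sum f_3)(\sum f_4)$.\label{thm:ad}
\end{theorem}

\begin{theorem}[Ruozzi {\cite[Theorem 3.8]{ruozzi}}]
Let $g:(\{0,1\}^n)^k\rightarrow\mathbb{R}_{\geq0}$ be log-supermodular, and let $f_1,\ldots,f_k:\{0,1\}^n\rightarrow\mathbb{R}_{\geq0}$. If $g\leq\prod_{i=1}^k f_i\circ z^i$ pointwise, then $\sum g\leq\prod_{i=1}^k(\sum f_i)$.\label{thm:ruozzi}
\end{theorem}

Call a network \emph{normalized} if $q_v(0)=1$ for all $v$. Any OR-like network can be normalized as follows. Add a vertex $o$ with no inputs and $q_o=1$, and add an edge from $o$ to each $v\in V$. Give $v$ the table $\bar q_v(a)\,q_v(0)^s$, where $s$ is the value on the new edge and $\bar q_v=q_v/q_v(0)$, or $\bar q_v=1$ if $q_v(0)=0$. The new network is OR-like, and setting $x_o=y_o=1$ recovers $F_G(x,y)$. A $k$-cover of $G$ extends to a $k$-cover of the new network by adding $k$ copies of $o$ with arbitrary matchings. It therefore suffices to prove the results of this section for normalized networks.

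Let $G$ be normalized and OR-like, and let $e$ be an edge from $u$ to $v$. Write the table of $v$ as $q_v(a,s)$, where $s$ is the value on $e$, and put
\[p_e(0)=q_v(0,1),\qquad p_e(1)=1-q_v(0,1).\]
We define $G-e$ by deleting $e$ and giving $v$ the table $q_v'(a)=q_v(a,1)/p_e(0)$, or $q'_v=1$ if $p_e(0)=0$. This is the network that remains after $u$ has tried and failed to switch on $v$. It is again normalized and OR-like. Let $\delta_v$ denote the indicator vector of $v$.

\begin{lemma}\label{lem:edge}
In this setting, the following hold for all $x$ and $y$.
\begin{enumerate}
\item[(a)] $F_G(x,y)\leq F_{G-e}(x,y)$.
\item[(b)] If $x_u=1$, then $F_G(x,y)=\sum_{s\in\{0,1\}}p_e(s)F_{G-e}(x\vee s\delta_v,y)$.
\item[(c)] If no edge of $G$ leaves a seed, then $F_G(x,y)=F_{G-e}(x,y)=\mathbf{1}\{x\leq y\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Log-supermodularity and normalization give $q_v(a,0)q_v(0,1)\leq q_v(a,1)$. Hence $q_v(a,s)\leq q_v(a,0)\leq q'_v(a)$, and (a) follows because larger tables give a smaller cascade.

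For (b), every $w\geq x$ has $q_v(w)=p_e(0)q'_v(w)$. If $U_v>p_e(0)$, then \eqref{eqn:closed} forces $w_v=1$, so $v$ acts as a seed. Conditioned on $U_v\leq p_e(0)$, the variable $U_v/p_e(0)$ is uniform and serves as the threshold of $v$ in $G-e$.

In (c), every table takes the value one at $x$, so $X^x=x$ in both networks.
\end{proof}

For percolation and the contact process, inequalities of the next form are due to \cite{bfkl, bk, bhk}. Liggett \cite{liggett} proved related results for spin systems with submodular birth rates. We need a version for all OR-like networks. Its proof, like that of \cite{bk}, is an induction that uses Theorem \ref{thm:ad}.

\begin{lemma}\label{lem:lsm}
If $G$ is OR-like, then $F_G$ is log-supermodular as a function of $(x,y)$.
\end{lemma}
\begin{proof}
Assume that $G$ is normalized, and use induction on $|E|$. Writing $F=F_G$, we must show that
\begin{equation}
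F(x,y)F(x',y')\leq F(x\wedge x',y\wedge y')F(x\vee x',y\vee y').\label{eqn:lsm}
\end{equation}
If no edge leaves a seed of $x\vee x'$, then the four terms are indicators as in Lemma \ref{lem:edge}(c), and \eqref{eqn:lsm} is clear. This includes the case $E=\emptyset$.

Suppose that an edge $e$ from $u$ to $v$ has $x_u=x'_u=1$, and let $F'=F_{G-e}$. By Lemma \ref{lem:edge}(b), the four terms of \eqref{eqn:lsm}, in order, are the sums of four functions $f_1,\ldots,f_4$ on $\{0,1\}$, where $f_1(s)=p_e(s)F'(x\vee s\delta_v,y)$ and the others are analogous. For $s,t\in\{0,1\}$,
\begin{align*}
(x\vee s\delta_v)\wedge(x'\vee t\delta_v)&\geq(x\wedge x')\vee(s\wedge t)\delta_v,\\
(x\vee s\delta_v)\vee(x'\vee t\delta_v)&=(x\vee x')\vee(s\vee t)\delta_v.
\end{align*}
The function $F'$ is log-supermodular by induction, and it is nonincreasing in its first argument. Hence $f_1(s)f_2(t)\leq f_3(s\wedge t)f_4(s\vee t)$, and Theorem \ref{thm:ad} gives \eqref{eqn:lsm}.

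In the remaining case, no edge leaves a seed of $x\wedge x'$, and by symmetry some edge $e$ from $u$ to $v$ has $x_u=1$. With $F'=F_{G-e}$, Lemma \ref{lem:edge}(a,b) and the same two properties of $F'$ give
\begin{align*}
F(x,y)F(x',y')&\leq\sum_s p_e(s)F'(x\vee s\delta_v,y)F'(x',y')\\
&\leq F'(x\wedge x',y\wedge y')\sum_s p_e(s)F'(x\vee x'\vee s\delta_v,y\vee y').
\end{align*}
By Lemma \ref{lem:edge}(b,c), this is the right-hand side of \eqref{eqn:lsm}.
\end{proof}

\subsection{A Sorting Inequality for Cascades}\label{sec:sort}

We now prove our main inequality. A directed cycle rules out summing over the variables in a topological order. We instead remove the edges in an order that depends on the seeds, always working from a fiber that has the most seeds among those with an outgoing edge.

\begin{theorem}\label{thm:sort}
Let $G$ be an OR-like network and let $H$ be a $k$-cover of $G$. For all $x,y\in\{0,1\}^{V(H)}$,
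\[F_H(x,y)\leq\prod_{i=1}^k F_G\big(z^i(x),z^i(y)\big).\]
\end{theorem}
\begin{proof}
Assume that $G$ is normalized. We use induction on the number of edges of $G$, for all $H$, $x$, and $y$ at once. If there are no edges, then $F_H(x,y)=\mathbf{1}\{x\leq y\}$, and $x\leq y$ implies $z^i(x)\leq z^i(y)$ for every $i$.

Otherwise, choose an edge $e$, from $u$ to $v$, that maximizes the number $a$ of seeds among the copies of its tail $u$. Let $b$ be the number of seeds among the copies of $v$, and let $m=\max\{a-b,0\}$. The copies of $e$ form a matching, so at least $m$ of them lead from a seed to a vertex that is not a seed. Choose $m$ such copies, and call their heads $w_1,\ldots,w_m$.

Removing all copies of $e$ from $H$ produces a $k$-cover $H'$ of $G'=G-e$. These copies have distinct heads, so each removal involves the same weights $p_e$. Apply Lemma \ref{lem:edge}(b) to the chosen copies and Lemma \ref{lem:edge}(a) to the rest. This gives
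\[F_H(x,y)\leq\sum_{s\in\{0,1\}^m}g(s),\qquad g(s)=F_{H'}(x^s,y)\prod_{j=1}^m p_e(s_j),\qquad x^s=x+\sum_{j=1}^m s_j\delta_{w_j}.\]
The map $s\mapsto x^s$ preserves meets and joins, so $g$ is log-supermodular by Lemma \ref{lem:lsm}.

The vector $x^s$ has $b+\sum_j s_j$ seeds among the copies of $v$, and it agrees with $x$ on the other fibers. Let $I=\{b+1,\ldots,b+m\}$. Then $z^i(x^s)=z^i(x)$ for $i\notin I$, while
\[z^{b+j}(x^s)=z^{b+j}(x)\vee z^j(s_1,\ldots,s_m)\,\delta_v\qquad(1\leq j\leq m).\]
Define
\[C=\prod_{i\notin I}F_{G'}\big(z^i(x),z^i(y)\big),\qquad f_j(t)=p_e(t)\,F_{G'}\big(z^{b+j}(x)\vee t\delta_v,\,z^{b+j}(y)\big).\]
Sorting $s$ does not change $\prod_j p_e(s_j)$, so the induction hypothesis gives
\[g(s)\leq C\prod_{j=1}^m f_j\big(z^j(s_1,\ldots,s_m)\big).\]
By Theorem \ref{thm:ruozzi} with $n=1$, or trivially if $m=0$,
\[F_H(x,y)\leq C\prod_{j=1}^m\big(f_j(0)+f_j(1)\big).\]

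It remains to show that the factor with index $i$ equals $F_G(z^i(x),z^i(y))$.
\begin{itemize}
\item If $i=b+j\in I$, then $i\leq a$, so $u$ is a seed of $z^i(x)$. The claim for $f_j(0)+f_j(1)$ is Lemma \ref{lem:edge}(b).
\item If $i\leq\min\{a,b\}$, then $u$ and $v$ are both seeds of $z^i(x)$. By Lemma \ref{lem:edge}(b), replacing $G'$ by $G$ leaves the factor unchanged.
\item If $i>a$, then by the choice of $e$ no edge of $G$ leaves a seed of $z^i(x)$, and Lemma \ref{lem:edge}(c) applies.
\end{itemize}
These cases exhaust $\{1,\ldots,k\}$.
\end{proof}

The argument also applies to infinite covers, on which the cascade is defined as the increasing limit of its rounds.

\begin{corollary}\label{cor:inf}
Let $H$ be a countable cover of a finite, normalized, OR-like network $G$. If $x\in\{0,1\}^{V(H)}$ has finite support and $y\in\{0,1\}^V$, then
\[F_H(x,y\circ h)\leq\prod_{i\geq1}F_G\big(z^i(x),y\big).\]
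\end{corollary}
\begin{proof}
All but finitely many factors equal $F_G(0,y)=1$. Lemma \ref{lem:edge} holds for $H$ with the same proof, and part (a) can be applied at once to any set of edges with distinct heads. Let $H_1\subseteq H_2\subseteq\cdots$ be finite induced subnetworks that exhaust $H$, with the missing inputs set to zero. A vertex that is switched on in $H$ is switched on in some $H_j$. Hence $F_H$ is the limit of the $F_{H_j}$, and Lemma \ref{lem:lsm} holds for $H$. Each step of the induction in Theorem \ref{thm:sort} adds only finitely many seeds, so that induction goes through with $y$ in place of each $z^i(y)$.
\end{proof}

\section{Graph Covers and the Probability of Evidence}

We first answer Question \ref{q:main}, and then turn to percolation.

\subsection{OR-like Networks and Graph Covers}\label{sec:bethe}

\begin{theorem}\label{thm:cover}
If $G$ is an OR-like network, then $P(H)\leq P(G)^k$ for every $k$-cover $H$ of $G$.
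\end{theorem}
\begin{proof}
In Theorem \ref{thm:sort}, take $x=0$ and let $y$ vanish exactly on $h^{-1}(T)$.
\end{proof}

The seeds may also be drawn from an undirected model. Taking $y=(1,\ldots,1)$ in the next statement recovers Theorem 4.1 of \cite{ruozzi}.

\begin{corollary}
Let $H$ be a $k$-cover of an OR-like network $G$. Let $f^G:\{0,1\}^V\rightarrow\mathbb{R}_{\geq0}$ be a product of log-supermodular factors, and let $f^H$ be given by any $k$-cover of its factor graph with the fibers $h^{-1}(v)$. For every $y\in\{0,1\}^V$,
\[\sum_x f^H(x)F_H(x,y\circ h)\leq\Big[\sum_x f^G(x)F_G(x,y)\Big]^k.\]
\end{corollary}
\begin{proof}
The function $f^H$ is log-supermodular, and $f^H\leq\prod_i f^G\circ z^i$, as shown in the proof of \cite[Theorem 4.1]{ruozzi}. By Lemma \ref{lem:lsm} and Theorem \ref{thm:sort}, the summand on the left satisfies the hypotheses of Theorem \ref{thm:ruozzi}.
\end{proof}

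For acyclic networks, Theorems \ref{thm:von} and \ref{thm:cover} already give $\ZB(G)\leq P(G)$. With directed cycles, $Z(H)$ also counts solutions that sustain themselves without having been triggered. We show that these are negligible on random covers. Let $\nu(H)$ be the largest number of vertex-disjoint cycles in $H$, with directions ignored and cycles of length two allowed. Let
\[B(H)=\sum_{j\leq\nu(H)}\binom{|V(H)|}{j}.\]

\begin{lemma}\label{lem:fixed}
Every OR-like network $H$ satisfies $Z(H)\leq B(H)P(H)$.
\end{lemma}
\begin{proof}
Write $X^S$ for the cascade with seed set $S$. We claim that, for every vector $w$,
\begin{equation}
\prod_v\psi_v(w)\leq\sum_{|S|\leq\nu(H)}\Pr(X^S=w).\label{eqn:seeds}
\end{equation}
Summing over the $w$ that vanish on the observed set, and using $X^S\geq X^0$, then proves the lemma.

Let $W$ be the support of $w$, and let $r_v=1-q_v$. Say that $S\subseteq W$ \emph{fills} $W$ if the cascade from $S$, with the vertices outside $W$ held off, switches on all of $W$. If this happens and, independently, $U_v\leq q_v(w)$ for all $v\notin W$, then $X^S=w$. So \eqref{eqn:seeds} follows from
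\begin{equation}
\prod_{v\in W}r_v(w)\leq\sum_{S\subseteq W,\ |S|\leq\nu(H)}\Pr(S\text{ fills }W).\label{eqn:fill}
\end{equation}

Each $r_v$ is nondecreasing and submodular. Indeed, an OR-like table $q$ satisfies
\[q(a\wedge b)+q(a\vee b)-q(a)-q(b)\geq\frac{\big(q(a\wedge b)-q(a)\big)\big(q(a\wedge b)-q(b)\big)}{q(a\wedge b)}\geq0\]
when $q(a\wedge b)>0$, and otherwise all four values vanish. For $v\in W$, turn on the edges from $W$ to $v$ one at a time, and let $\beta_e\geq0$ be the increase of $r_v$ due to $e$. Put
\[\ell_v(x)=r_v(0)+\sum_e\beta_e\,x_{\mathrm{tail}(e)}.\]
Then $\ell_v(w)=r_v(w)$, and submodularity gives $\ell_v(x)\leq r_v(x)$ for $x\leq w$. Replacing each $r_v$ by $\ell_v$ can thus only decrease the right-hand side of \eqref{eqn:fill}.

For these affine functions we use the live-edge construction of \cite{kkt}. Independently, each $v\in W$ is spontaneous with probability $r_v(0)$, selects the incoming edge $e$ with probability $\beta_e$, and otherwise does nothing. A vertex is switched on if it is spontaneous or if the tail of its selected edge is on. This process has the same law as the cascade. In both, a vertex is switched on in the first round with probability $\ell_v(\mathbf{1}_S)$. In both, a vertex that stayed off at state $x$ is switched on at the next state $x'$ with conditional probability $(\ell_v(x')-\ell_v(x))/(1-\ell_v(x))$, independently of the other vertices.

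With probability $\prod_{v\in W}r_v(w)$, every vertex of $W$ is spontaneous or selects an edge. In that event, following the selected edges backward from any vertex leads to a spontaneous vertex or to a cycle. These cycles are disjoint, and a set containing one vertex from each of them fills $W$. The union bound now gives \eqref{eqn:fill}.
\end{proof}

\begin{lemma}\label{lem:cycles}
If $H_k$ is a random $k$-cover of a fixed graph $G$, then $(\E B(H_k))^{1/k}\rightarrow1$.
\end{lemma}
\begin{proof}
Let $n=|V|$, fix $\epsilon>0$, and choose an integer $L\geq2n/\epsilon$. At most $\epsilon k/2$ disjoint cycles have length greater than $L$. If $\nu(H_k)>\epsilon k$, there are therefore $m=\lfloor k\min\{\epsilon/2,1/(2L)\}\rfloor$ disjoint cycles of length at most $L$.

Such a family is determined by a set of $m$ starting vertices and a closed walk in $G$ for each of them. This gives at most $2^{kn}D^m$ choices, where $D$ depends only on $G$ and $L$. For a fixed choice, reveal the lifts of the walks one edge at a time. If they are to be disjoint cycles, then the last edge of each must be new and must end at a prescribed vertex. This has conditional probability at most $1/(k-Lm)\leq2/k$. Hence
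\[\E B(H_k)\leq\sum_{j\leq\epsilon k}\binom{kn}{j}+2^{kn}\cdot2^{kn}(2D/k)^m.\]
The second term tends to zero. The upper limit of the $k$th root of the first term tends to one as $\epsilon\rightarrow0$. Finally, $B(H_k)\geq1$.
\end{proof}

\begin{theorem}\label{thm:bethe}
If $G$ is an OR-like network, with or without directed cycles, then $\ZB(G)\leq P(G)$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:fixed} and Theorem \ref{thm:cover}, $\E Z(H_k)\leq P(G)^k\,\E B(H_k)$. Apply Lemma \ref{lem:cycles} and Theorem \ref{thm:von}.
\end{proof}

Every locally consistent $\tau$, and in particular every fixed point of BP, thus certifies a lower bound on $P(G)$. Restricting the $\tau_\alpha$ to product distributions gives the mean field bound on which \cite{jj} is based, so $\ZB(G)$ is at least as good. The same is true for forward message passing of the kind used in \cite{kn}. In an acyclic network, the forward messages are $\mu_v=1-\E q_v(a)$, where the $a_e$ are independent bits with means $\mu_{\mathrm{tail}(e)}$.

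\begin{proposition}
If $G$ is acyclic and OR-like, then $\prod_{v\in T}(1-\mu_v)\leq\ZB(G)$.
\end{proposition}
\begin{proof}
We may assume that $\mu_v<1$ on $T$. The cascade is monotone in the thresholds, so Harris's inequality gives $Z(H_k)\geq\prod_{t\in h^{-1}(T)}\Pr(X^0_t=0)$. The factor for $t$ depends only on the subnetwork formed by $t$ and its ancestors, for which there are finitely many possibilities. It equals $1-\mu_{h(t)}$ if that subnetwork is a tree, which has probability $1-O(1/k)$. The factor is positive exactly when $t$ is off for all sufficiently small thresholds. By induction along the network, this property depends only on $h(t)$, so the factor is always positive. Therefore
\[\tfrac1k\log\E Z(H_k)\geq\tfrac1k\E\log Z(H_k)\geq\sum_{v\in T}\log(1-\mu_v)-O(1/k),\]
and Theorem \ref{thm:von} applies.
\end{proof}

The gain can be exponential. If a fair bit has $n$ observed children with tables $q(a)=2^{-a}$, then the product is $(3/4)^n$, while $\ZB(G)=P(G)>1/2$.

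\subsection{Necessity of the OR-like Condition}\label{sec:conv}

No other table can be admitted, even at a single vertex of a noisy-OR network.

\begin{theorem}
Suppose that $q:\{0,1\}^d\rightarrow[0,1]$ is not OR-like. Then there is an acyclic network $G$, in which one vertex has the table $q$ and all others are noisy-ORs, and an observed set $T$, such that $\ZB(G)>P(G)$ and $P(H)>P(G)^2$ for some $2$-cover $H$.
\end{theorem}
\begin{proof}
Constants and fair bits are noisy-ORs with no inputs. To \emph{link} two vertices $a$ and $b$, add a vertex $c$ that computes their exact OR, and add an observed child of $c$ with table $2^{-x_c}$. Summing out these two vertices leaves the factor $K(x_a,x_b)=2^{-(x_a\vee x_b)}$, a symmetric matrix with determinant $1/4$.

Let $v$ have the table $q$. Suppose first that $q$ is not nonincreasing. Feed all inputs of $v$ but one from separate constant vertices, so that the remaining function has $q(0)<q(1)$. Feed the last input from a fair bit $a$, and link $a$ and $v$. The transition matrix $N$ from $x_a$ to $x_v$ has determinant $q(0)-q(1)<0$. Put $M=NK/2$.

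Suppose next that $q$ is nonincreasing but not log-supermodular. Then $q(0,0)q(1,1)<q(0,1)q(1,0)$ on some two-dimensional face of the cube. To see this, assume the contrary. The support of $q$ is a down-set that contains the top of any such face whose other three points it contains. By induction on the number of ones, it is a subcube. On this subcube $\log q$ has nonnegative mixed second differences, so $q$ is log-supermodular, a contradiction. Now fix the other inputs by constant vertices, feed the two free inputs from fair bits $a$ and $b$, observe $v$, and link $a$ and $b$. The restriction of $q$ to the face is a matrix $N$ with negative determinant. Put $M=NK/4$.

In both cases, the factor graph is connected with exactly one cycle, and its connected $j$-cover has partition function $\operatorname{tr}M^j$. Since $\det M<0$, the eigenvalues of $M$ satisfy $\lambda_1>0>\lambda_2$. For the connected $2$-cover,
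\[P(H)=\lambda_1^2+\lambda_2^2>(\lambda_1+\lambda_2)^2=P(G)^2.\]
The components of a random $k$-cover correspond to the cycles of a uniform permutation. The cycle index formula for the complete symmetric polynomials gives
\[\E Z(H_k)=\frac{\lambda_1^{k+1}-\lambda_2^{k+1}}{\lambda_1-\lambda_2}.\]
Taking $k$ even in Theorem \ref{thm:von} yields $\ZB(G)\geq\lambda_1>\lambda_1+\lambda_2=P(G)$.
\end{proof}

\subsection{Beyond Bayesian Networks}\label{sec:perc}

In bond percolation, each edge $e$ is open independently with its own probability $\pi_e$, and the copies of $e$ in a cover inherit this probability. We write $A\not\to T$ if no open path leads from $A$ to $T$, and $A\not\to\infty$ if open paths from $A$ reach only finitely many vertices. For a finite set $A\subseteq V(H)$, let $A_i$ be the set of vertices of $G$ with at least $i$ copies in $A$. Note that $\sum_i|A_i|=|A|$.

\begin{corollary}\label{cor:perc}
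Let $H$ cover $G$, where the graphs are countable, locally finite, and either directed or undirected. For every finite $A\subseteq V(H)$ and every $T\subseteq V(G)$,
\[{\Pr}_H\big(A\not\to h^{-1}(T)\big)\leq\prod_{i\geq1}{\Pr}_G(A_i\not\to T)\qquad\text{and}\qquad{\Pr}_H(A\not\to\infty)\leq\prod_{i\geq1}{\Pr}_G(A_i\not\to\infty).\]
\end{corollary}
\begin{proof}
Explore from the seeds in breadth-first order. An unreached vertex stays unreached in the next round with conditional probability $\prod_e(1-\pi_e)$, taken over the edges from the vertices just reached, independently of the other vertices. This is the law of the cascade with $q_v(a)=\prod_e(1-\pi_e)^{a_e}$, where an undirected edge is replaced by two opposite edges. For finite $G$, the first inequality is therefore Corollary \ref{cor:inf}. For infinite $G$, apply it to the subgraphs induced by finite sets $V_j\uparrow V(G)$ and their preimages, and let $j\rightarrow\infty$.

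The event $A\not\to\infty$ is contained in the increasing union of the events $A\not\to h^{-1}(V(G)\setminus V_j)$. Also, $A_i\not\to V(G)\setminus V_j$ implies $A_i\not\to\infty$. The second inequality thus follows from the first.
\end{proof}

The coupling of \cite{bs} gives these bounds with the factor $i=1$ alone. For example, if $v$ lies in an infinite cluster of $G$ with probability $\theta$, then any $j$ distinct copies of $v$ all lie in finite clusters with probability at most $(1-\theta)^j$, where that coupling gives $1-\theta$. This holds although the $j$ events are positively correlated.

For disjoint sets $S,T$ of vertices in a finite graph, the \emph{two-terminal unreliability} is $R(G)=\Pr(S\not\to T)$. Define $R(H)$ using the preimages of $S$ and $T$. Taking $A=h^{-1}(S)$ answers the question in the introduction:
\begin{equation}
R(H)\leq R(G)^k\quad\text{for every $k$-cover $H$.}\label{eqn:unrel}
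\end{equation}
For directed graphs, Theorem \ref{thm:bethe} with $q_v=0$ on $S$ gives a Bethe lower bound on $R(G)$.

For undirected graphs, we use a factor graph that is exact on trees. Its variable for an edge $e=\{u,v\}$ records the state of $e$, weighted by its probability, together with two bits $b_{u,e}$ and $b_{v,e}$. Say that $v$ \emph{hears from} $e$ if $e$ is open and $b_{u,e}=1$. The factor at $v$ is the indicator of two conditions:
\begin{enumerate}
\item[(i)] for each edge $e$ at $v$, $b_{v,e}=1$ exactly when $v\in S$ or $v$ hears from an edge other than $e$;
\item[(ii)] if $v\in T$, then $v$ hears from no edge.
\end{enumerate}

\begin{corollary}
For every finite undirected graph, this factor graph satisfies $\ZB(G)\leq R(G)$. Equality holds for trees.
\end{corollary}
\begin{proof}
Covers of the factor graph correspond to covers $H$ of $G$, and $Z(H)$ is the expected number of assignments of bits that satisfy (i) and (ii). There are none if an open path joins the two terminal sets.

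Given the open edges, we bound the number of solutions of (i). The bits on closed edges are determined by the others. The others are indexed by the vertices of the nonbacktracking digraph of the open subgraph, and each is the OR of its predecessors and a constant. A solution is therefore constant on each strongly connected component, and it is determined by its values on the components that contain a cycle. An open cluster contributes no such component if it is a tree, and two if it has exactly one cycle. Otherwise it contributes one, because the nonbacktracking digraph of a connected graph of minimum degree at least two is strongly connected unless the graph is a cycle \cite{ks}. So there are at most $4^{\nu(H)}$ solutions.

Since $|V(H)|\geq2\nu(H)$, we have $4^{\nu(H)}\leq2B(H)$. By \eqref{eqn:unrel}, $Z(H)\leq2B(H)R(G)^k$, and the bound follows from Lemma \ref{lem:cycles} and Theorem \ref{thm:von}. On a tree, (i) has a unique solution, and it satisfies (ii) exactly when $S\not\to T$.
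\end{proof}

Our last application is to the contact process, in which each infected vertex recovers at rate one and transmits along each incident edge at rate $\lambda$. Let $\bar\nu_{d,\lambda}$ be its upper invariant measure on $\mathbb{Z}^d$. Building on \cite{hl}, Liggett and Steif \cite[Theorem 2.1 and Section 3]{ls} proved that $\bar\nu_{d,\lambda}$ stochastically dominates the product measure of density $1-2/\lambda$ when $\lambda\geq2$. They deduced that the infected sites percolate when $d\geq2$ and $\lambda\geq6.25$.

\begin{corollary}
If $\lambda\geq2/d$, then the contact process on $\mathbb{Z}^d$ started from any finite set $A$ dies out with probability at most $(2/(d\lambda))^{|A|}$, and $\bar\nu_{d,\lambda}$ dominates the product measure of density $1-2/(d\lambda)$. For $d\geq2$, the infected sites percolate whenever $\lambda\geq6.25/d$.
\end{corollary}
\begin{proof}
Let $G$ be $\mathbb{Z}$ with each edge replaced by $d$ parallel edges. Summing the coordinates makes $H=\mathbb{Z}^d$ a cover of $G$, and the contact process on $G$ is the one-dimensional process with rate $d\lambda$.

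Fix $t>0$, and use the standard time discretization with step $\eta=t/N$ (see \cite{bhk}). This is directed percolation in which $(v,j)\to(v,j+1)$ is open with probability $1-\eta$, and each edge from $v$ to a neighbor $u$ gives an edge $(v,j)\to(u,j+1)$ that is open with probability $\lambda\eta$. The space-time graph of $H$ covers that of $G$. Apply Corollary \ref{cor:perc} with $A$ in layer zero and $T$ equal to layer $N$. Letting $N\rightarrow\infty$ and then $t\rightarrow\infty$ gives
\[{\Pr}_H(\text{extinction from }A)\leq\prod_i{\Pr}_G(\text{extinction from }A_i).\]
By self-duality, the probability of extinction from a finite set equals the probability that the set is healthy under the upper invariant measure. The one-dimensional case of the Liggett--Steif bound therefore bounds the $i$th factor by $(2/(d\lambda))^{|A_i|}$. This proves the first claim.

By \cite{bhk}, $\bar\nu_{d,\lambda}$ is downward FKG: it is positively associated after conditioning any finite set to be healthy. A translation invariant downward FKG measure dominates the product measure of density $\rho$ if every cube $A$ is healthy with probability at most $(1-\rho)^{|A|}$ (see \cite[Section 4]{ls}, where the proof is written out for $d=2$). This proves the second claim. The third follows because $1-2/6.25=0.68$, and the critical probability of site percolation on $\mathbb{Z}^2$ is at most $0.679492$ \cite{wierman}.
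\end{proof}

The projection onto $\mathbb{Z}$ is the classical way to show that the critical rate is at most $2/d$ \cite{hl}. The usual coupling gives the exponent $|A_1|$, which for a cube grows only linearly in the side length. The other factors in Corollary \ref{cor:perc} supply the exponent $|A|$ that domination requires.

\section{Conclusions}

For directed models with negative evidence, Ruozzi's inequality is governed by the log-supermodularity of the conditional cumulative distribution functions. Exchanging the values zero and one gives the same results for noisy-AND networks with positive evidence.

The sign of the evidence matters. Applying Theorem \ref{thm:sort} with $x=0$ and a vector $y$ that has a single zero shows that each copy of $v$ is on with probability at least $\Pr_G(X^0_v=1)$. By Harris's inequality, all $k$ copies are on with probability at least the $k$th power of this number. For a single positive finding in an acyclic OR-like network, the Bethe approximation is therefore an upper bound.

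We do not know which patterns of mixed evidence admit a bound in either direction. We also do not know whether $\ZB(G)$ can be approximated efficiently for OR-like networks, although any locally consistent $\tau$ found by an algorithm gives a valid bound.

\begin{thebibliography}{99}
\bibitem{yfw} J. S. Yedidia, W. T. Freeman, and Y. Weiss, ``Constructing free-energy approximations and generalized belief propagation algorithms,'' \emph{IEEE Trans. Inform. Theory}, vol. 51, 2005.
\bibitem{gurvits} L. Gurvits, ``Unleashing the power of Schrijver's permanental inequality with the help of the Bethe approximation,'' arXiv:1106.2844, 2011.
\bibitem{sv} D. Straszak and N. K. Vishnoi, ``Belief propagation, Bethe approximation and polynomials,'' \emph{IEEE Trans. Inform. Theory}, vol. 65, 2019.
\bibitem{ruozzi} N. Ruozzi, ``The Bethe partition function of log-supermodular graphical models,'' arXiv:1202.6035, 2012.
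\bibitem{ruozzi2} N. Ruozzi, ``Beyond log-supermodularity: lower bounds and the Bethe partition function,'' in \emph{Proc. UAI}, 2013.
\bibitem{vontobel} P. O. Vontobel, ``Counting in graph covers: a combinatorial characterization of the Bethe entropy function,'' \emph{IEEE Trans. Inform. Theory}, vol. 59, 2013.
\bibitem{provan} J. S. Provan, ``The complexity of reliability computations in planar and acyclic graphs,'' \emph{SIAM J. Comput.}, vol. 15, 1986.
\bibitem{jj} T. S. Jaakkola and M. I. Jordan, ``Computing upper and lower bounds on likelihoods in intractable networks,'' in \emph{Proc. UAI}, 1996.
\bibitem{kn} B. Karrer and M. E. J. Newman, ``A message passing approach for general epidemic models,'' \emph{Phys. Rev. E}, vol. 82, 2010.
\bibitem{bs} I. Benjamini and O. Schramm, ``Percolation beyond $\mathbb{Z}^d$, many questions and a few answers,'' \emph{Electron. Commun. Probab.}, vol. 1, 1996.
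\bibitem{ms} S. Martineau and F. Severo, ``Strict monotonicity of percolation thresholds under covering maps,'' \emph{Ann. Probab.}, vol. 47, 2019.
\bibitem{mpr} S. Martineau, R. Poudevigne--Auboiron, and P. Rax, ``Stochastic domination and lifts of random variables in percolation theory,'' arXiv:2504.02427, 2025.
\bibitem{bk} J. van den Berg and J. Kahn, ``A correlation inequality for connection events in percolation,'' \emph{Ann. Probab.}, vol. 29, 2001.
\bibitem{kkt2} D. Kempe, J. Kleinberg, and \'E. Tardos, ``Influential nodes in a diffusion model for social networks,'' in \emph{Proc. ICALP}, 2005.
\bibitem{ad} R. Ahlswede and D. E. Daykin, ``An inequality for the weights of two families of sets, their unions and intersections,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 43, 1978.
\bibitem{bfkl} V. Belitsky, P. A. Ferrari, N. Konno, and T. M. Liggett, ``A strong correlation inequality for contact processes and oriented percolation,'' \emph{Stochastic Process. Appl.}, vol. 67, 1997.
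\bibitem{bhk} J. van den Berg, O. H\"aggstr\"om, and J. Kahn, ``Some conditional correlation inequalities for percolation and related processes,'' \emph{Random Structures Algorithms}, vol. 29, 2006.
\bibitem{liggett} T. M. Liggett, ``Conditional association and spin systems,'' \emph{ALEA}, vol. 1, 2006.
\bibitem{kkt} D. Kempe, J. Kleinberg, and \'E. Tardos, ``Maximizing the spread of influence through a social network,'' in \emph{Proc. KDD}, 2003.
\bibitem{ks} M. Kotani and T. Sunada, ``Zeta functions of finite graphs,'' \emph{J. Math. Sci. Univ. Tokyo}, vol. 7, 2000.
\bibitem{hl} R. Holley and T. M. Liggett, ``The survival of contact processes,'' \emph{Ann. Probab.}, vol. 6, 1978.
\bibitem{ls} T. M. Liggett and J. E. Steif, ``Stochastic domination: the contact process, Ising models and FKG measures,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol. 42, 2006. arXiv:math/0504530.
\bibitem{wierman} J. C. Wierman, ``Substitution method critical probability bounds for the square lattice site percolation model,'' \emph{Combin. Probab. Comput.}, vol. 4, 1995.
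\end{thebibliography}

\end{document}
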